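# Exact Equivalence and Divergence Rates of the Generalized JST and Kalman Filtering Algorithms for Heterogeneous Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the generalized Japan Standard Time algorithm (JST-algo) with the conventional Kalman filtering algorithm (CKF-algo) for clocks with different orders and different, possibly correlated, noises. For arbitrary covariance guesses and sampling times, we give a necessary and sufficient condition for the two to generate the same averaged atomic time. When the filter uses the integrated white noise clock model with nondegenerate highest-order noises, their relation is governed by two explicit integers: an index $r$ of the weights and an index $d$ of the initial covariance. The algorithms agree over $2n$ or more steps, where $n$ is the largest order, exactly when $r=d=0$. Otherwise, if the sampling intervals are bounded above and below and the observation covariances are bounded, their mean-square difference in that model is asymptotic to a positive constant times $t^{\max\{2r-1,\,2d-2\}}$. In this setting, $d=0$ can always be arranged, and a finite-difference correction then keeps JST-algo within bounded mean-square distance of CKF-algo.

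## I. Introduction

A time scale is computed from a group of atomic clocks of which only the mutual differences can be measured. The deviation of each clock from ideal time is commonly modeled as a sum of repeatedly integrated white noises [1]. The model has order two for cesium-type clocks and order three for hydrogen masers. An algorithm predicts these deviations, and its weighted prediction error, called the averaged atomic time, is the error of the generated scale.

JST-algo averages the clocks with weights chosen by the operator [2]. CKF-algo forms its average implicitly [3] and is known to favor long-term over short-term stability [4]. Yan, Kawaguchi, Yano, Hanado, and Ishizaki [5] extended JST-algo to any order and compared the two. Their main result [5, Theorem 2] takes the system noise covariance in the filter to be $Q\otimes I_m$ and the initial covariance to be $pI$. It states that the algorithms then agree if and only if the weights are equal. The companion paper [6] also treats identical clocks.

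The closest later work is that of Ishizaki et al. [7]. For independent, unequal second-order clocks with constant sampling, they analyze the stationary Kalman filter and identify it with the ensemble mean that has the best long-term Allan variance. For mixtures of second- and third-order clocks, Dey et al. [8] derive a stationary filter and optimize fixed weights for the Hadamard variance. To our knowledge, it has remained open which heterogeneous ensembles allow the time-varying filter to coincide with a weighted average, and how fast the two separate otherwise.

In this paper, we first characterize equivalence for arbitrary covariance guesses (Theorem 1) and make the condition explicit for the clock model (Theorem 2). For the clock model with nondegenerate highest-order noises, we then obtain the following. The statements about long times also need sampling intervals bounded above and below and bounded observation covariances.

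1. For clocks of a common order $n$, some initial covariance makes the algorithms agree at every step exactly when the weights minimize the variance of each noise of order greater than $n/2$. The noises of lower order are unrestricted. Theorem 4 gives the condition for mixed orders.
2. When equivalence fails, the mean-square difference follows an exact power law, whose constant is explicit for odd exponents (Theorem 4). In particular, the second-order conclusion of [7] does not carry over to typical third-order ensembles or to the mixtures of [8]. There the difference grows at least linearly for all weights and initial covariances.
3. Up to an initialization polynomial and a term of bounded variance, the Kalman time scale is an explicit combination of the phases and the higher states (Theorem 3). This yields a correction of JST-algo that needs no Riccati equation (Corollary 3).

We use Gaussian projection [9], the piecewise polynomial covariance of integrated Brownian motion familiar from spline theory [10], and the observable decomposition of [5], [7]. Weighting by inverse spectra is also classical; see [11] for Wiener filtering of clocks.

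**Notation.** $\mathbb 1$ is the all-ones vector in $\mathbb R^m$, $\dagger$ denotes the pseudoinverse, and $\phi_a(t):=t^{a-1}/(a-1)!$. For a random vector $X$, $\mathbb C[X]$ is its covariance and $\|X\|:=(\mathbb E|X|^2)^{1/2}$. We write $X_k=O_2(a_k)$ if $\|X_k\|=O(a_k)$ as $k\to\infty$. For functions of $\lambda$, the symbol $O(\lambda^q)$ refers to $\lambda\to0$.

## II. Preliminaries

### A. Atomic Clocks

There are $m\ge2$ clocks, and clock $j$ has order $n_j\ge 1$. Put $n:=\max_j n_j$ and $\nu:=\min_j n_j$. The state $x\in\mathbb R^{nm}$ has blocks $x_i=(x_i^1,\dots,x_i^m)^{\sf T}$, where $x_1$ holds the time deviations. It obeys

$$dx_i=x_{i+1}\,dt+dB_i,\qquad i=1,\dots,n,\qquad x_{n+1}:=0. \tag{1}$$

The $B_i$ are independent Brownian motions in $\mathbb R^m$ with $\mathbb C[B_i(t)]=t\Sigma_i$. For independent clocks, $\Sigma_i=\mathrm{diag}(\sigma_i^1,\dots,\sigma_i^m)$.

Clocks of lower order are padded with zeros. Thus row and column $j$ of $\Sigma_i$ vanish for $i>n_j$, and the state lies in

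$$\mathcal X:=\{x:\ x_i^j=0\text{ whenever } i>n_j\}.$$

The solution of (1) is

$$x_{l+1}(t)=\sum_{i=l+1}^n\Big\{\phi_{i-l}(t)\,x_i(0)+\int_0^t\phi_{i-l}(t-u)\,dB_i(u)\Big\}. \tag{2}$$

### B. State-Space Model of the Ensemble

Let $0=t_0<t_1<\cdots$ and $\tau_k:=t_{k+1}-t_k$. Let $A(t)$ be the upper triangular $n\times n$ matrix with $(a,b)$ entry $\phi_{b-a+1}(t)$ for $a\le b$. Put $C:=[1\ 0\ \cdots\ 0]$ and $\overline V:=[I_{m-1}\ \ {-\mathbb 1_{m-1}}]$. The sampled system is

$$x[k+1]=F[k]x[k]+v[k],\qquad y[k]=Hx[k]+w[k], \tag{3}$$

where $F[k]:=A(\tau_k)\otimes I_m$, $H:=C\otimes\overline V$, and $w[k]$ is the observation noise. Under (1), $v[k]$ has covariance $W(\tau_k)$, with

$$W(\tau):=\int_0^\tau (A(u)\otimes I_m)\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)\,(A(u)\otimes I_m)^{\sf T}du. \tag{4}$$

The observable state is $\xi_{\rm o}:=V_{\rm o}x$, where $V_{\rm o}:=I_n\otimes\overline V$. Its system matrices are $F_{\rm o}[k]:=A(\tau_k)\otimes I_{m-1}$ and $H_{\rm o}:=C\otimes I_{m-1}$.

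Fix weights $\beta\in\mathbb R^m$ with $\mathbb 1^{\sf T}\beta=1$. An estimate $\hat x$ has averaged atomic time ${\rm TA}[k]:=\beta^{\sf T}(x_1[k]-\hat x_1[k])$.

Both algorithms start from the same guess $\hat x[0]\in\mathcal X$. Subtracting the noise-free trajectory of this guess from the states, estimates, and measurements changes neither algorithm nor ${\rm TA}$. We therefore take $\hat x[0]=0$, so that $x[0]$ is the initial error.

### C. Generalized JST-algo

Put $V^\ddagger:=(I_m-\mathbb 1\beta^{\sf T})[I_{m-1}\ \ 0]^{\sf T}$, so that $\beta^{\sf T}V^\ddagger=0$ and $V^\ddagger\overline V=I_m-\mathbb 1\beta^{\sf T}$. The algorithm of [5] computes $\hat x^-[k]=F[k-1]\hat x[k-1]$ and then

$$\hat x_1[k]=\mathbb 1\beta^{\sf T}\hat x_1^-[k]+V^\ddagger y[k],\qquad \hat x_i[k]=\hat x_i^-[k]\quad(i\ge2). \tag{5}$$

By induction, $\beta^{\sf T}\hat x_1[k]=0$ and $\hat x_i[k]=0$ for $i\ge2$. Hence, as in [5, Theorem 1],

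$${\rm TA}^{\rm JST}[k]=\beta^{\sf T}x_1[k]. \tag{6}$$

### D. CKF-algo

Given guesses $P_0\ge0$, $\hat W_k\ge0$, and $\hat R_k>0$, the filter is

$$\begin{aligned}K_k&=P_kH^{\sf T}(HP_kH^{\sf T}+\hat R_k)^{-1},\\ P_{k+1}&=F[k](P_k-K_kHP_k)F[k]^{\sf T}+\hat W_k,\\ \hat x[k+1]&=F[k]\big(\hat x[k]+K_k(y[k]-H\hat x[k])\big).\end{aligned} \tag{7}$$

All expectations are taken in the *design model*. In this model, $x[0]$, $v[k]$, and $w[k]$ are independent centered Gaussian vectors with the guessed covariances. Let $Y_k$ stack $y[0],\dots,y[k-1]$, and let $\mathbb E_k$ be conditional expectation given $Y_k$. On linear functions of the noises and of $x[0]$, this is the orthogonal projection onto the span of the entries of $Y_k$. The basic property of the filter [9, Ch. 3] is

$$\hat x[k]=\mathbb E_kx[k]=\mathbb E\big[x[k]Y_k^{\sf T}\big]\,\mathbb C[Y_k]^{-1}Y_k. \tag{8}$$

Since $\mathbb C[Y_k]>0$, this is an identity between linear functions of the data. The difference between the two time scales is therefore

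$$D[k]:={\rm TA}^{\rm JST}[k]-{\rm TA}^{\rm CKF}[k]=\mathbb E_k\,\beta^{\sf T}x_1[k]. \tag{9}$$

We call the algorithms *equivalent up to $T$* if $D[k]=0$ for all $k\le T$ and all measurement sequences. This property does not involve the actual noise statistics.

## III. Main Results

### A. Equivalence in Averaged Atomic Time

We begin with a test that involves neither the Riccati recursion nor $\hat R_k$. Define

$$\Gamma_0:=V_{\rm o}P_0(I_n\otimes\beta),\qquad \Gamma_{q+1}:=F_{\rm o}[q]\,\Gamma_qA(\tau_q)^{\sf T}+V_{\rm o}\hat W_q(I_n\otimes\beta). \tag{10}$$

**Theorem 1.** *For arbitrary guesses $P_0\ge0$, $\hat W_k\ge0$, $\hat R_k>0$, the algorithms are equivalent up to $T$ if and only if*

$$H_{\rm o}\Gamma_q\,A(t_k-t_q)^{\sf T}C^{\sf T}=0,\qquad 0\le q<k\le T. \tag{11}$$

*If $\tau_k$ and $\hat W_k$ are constant and $T\ge2n$, this holds if and only if $H_{\rm o}\Gamma_0=0$ and $\Gamma_1=\Gamma_0$.*

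*Proof.* By (3), $\Gamma_q$ is the cross covariance of $\xi_{\rm o}[q]$ and $(I_n\otimes\beta^{\sf T})x[q]$. The left side of (11) thus equals $\mathbb E[y[q]\,\beta^{\sf T}x_1[k]]$. The first claim follows from (8) and (9).

In the constant case, write $A=A(\tau_0)$. Any $n$ consecutive rows $CA^l$ are linearly independent, by the Vandermonde determinant. Taking $k=q+1,\dots,q+n$ in (11) gives $H_{\rm o}\Gamma_q=0$ for $q=0,\dots,n$. Subtracting consecutive equations gives

$$(CA^q\otimes I_{m-1})(\Gamma_1-\Gamma_0)(A^{\sf T})^q=0,\qquad q=0,\dots,n-1.$$

As $A$ is invertible, $\Gamma_1=\Gamma_0$. Conversely, $\Gamma_1=\Gamma_0$ makes $\Gamma_q$ constant, and then $H_{\rm o}\Gamma_0=0$ gives (11). ∎

*Remark 1.* If $P_0=pI$ with $p>0$ and $\hat W_k=Q\otimes I_m$, every expression in (11) is a scalar multiple of $\overline V\beta$, and the first is $p\overline V\beta$. This recovers the equivalence statement of [5, Theorem 2].

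*Remark 2.* The update printed in [5, eq. (20)] omits the factor $F[k]$ in front of the gain. We use the standard form, as in [6]. In either form the innovations are an invertible linear function of the data, and

$$D[k]=\sum_{q<k}CA(t_k-t_{q'})(I_n\otimes\beta^{\sf T})K_q\,(y[q]-H\hat x[q]),$$

with $q'=q$ or $q'=q+1$. So in both forms, equivalence for all $k$ means that $(I_n\otimes\beta^{\sf T})K_q=0$ for all $q$.

**From now on the filter uses the clock model:** $\hat W_k=W(\tau_k)$ and $\operatorname{im}P_0\subset\mathcal X$.

Let $P_0^{ab}$ be the $m\times m$ blocks of $P_0$, extended by zero when $a>n$ or $b>n$. For $a,b\ge1$, put

$$S^{ab}:=\begin{cases}(-1)^{i+a-1}\Sigma_i,& a>b,\ \ a+b=2i+1,\ \ 1\le i\le n,\\ 0,&\text{otherwise.}\end{cases} \tag{12}$$

**Theorem 2.** *Let the filter use the clock model, with arbitrary sampling times, and let $T\ge2n$. The algorithms are equivalent up to $T$ if and only if*

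$$\overline V(P_0^{ab}+S^{ab})\beta=0\qquad\text{for all }a,b\ge1. \tag{13}$$

*Proof.* Expanding $\phi_i(t-u)$ in powers of $u$ gives

$$\int_0^s\phi_i(s-u)\phi_i(t-u)\,du=\sum_{l=0}^{i-1}(-1)^l\phi_{i+l+1}(s)\phi_{i-l}(t).$$

By (2), for $0\le s\le t$,

$$\mathbb E[x_1(s)x_1(t)^{\sf T}]=\Phi(s,t):=\sum_{a,b}(P_0^{ab}+S^{ab})\,\phi_a(s)\phi_b(t). \tag{14}$$

By (8) and (9), equivalence means that the polynomial $\overline V\Phi(s,t)\beta$ vanishes at $(t_q,t_k)$ for $0\le q<k\le T$. Its total degree is less than $2n$.

A polynomial of total degree less than $N$ that vanishes at $(t_q,t_k)$ for $0\le q<k\le N$ is zero. Indeed, it has $N$ zeros on the line $t=t_N$, so it is divisible by $t-t_N$, and induction on $N$ applies to the quotient. Thus equivalence means $\overline V\Phi\beta\equiv0$, which is (13). ∎

**Corollary 1.** *In Theorem 2, suppose that every $P_0^{ab}$ is diagonal. Then equivalence holds if and only if $\overline VP_0^{ab}\beta=0$ and $\overline V\Sigma_i\beta=0$ for all $a,b,i$. For independent clocks of a common order and $P_0=pI$, $p>0$, this means equal weights and identical noise intensities.*

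*Proof.* Here $P_0^{ab}=P_0^{ba}$, while $S^{ab}=0$ for $a\le b$. So the two terms in (13) must vanish separately. If $P_0=pI$, the conditions become $\overline V\beta=0$ and $\overline V\Sigma_i\mathbb 1=0$. ∎

For such clocks, the homogeneity assumed in [5] is thus forced by the initialization used there. We next show how much more is possible when $P_0$ couples the clocks.

### B. Averaged Atomic Time of CKF-algo

Let $\Sigma_*$ be the $m\times m$ matrix whose $(j,j')$ entry is that of $\Sigma_{n_j}$ if $n_j=n_{j'}$, and zero otherwise.

**Assumption 1.** $\Sigma_*>0$. For independent clocks, this says $\sigma^j_{n_j}>0$ for each $j$.

**Assumption 2.** There are constants with $0<\tau_-\le\tau_k\le\tau_+$ for all $k\ge0$, and the sequence $\hat R_k$ is bounded.

Let $\iota$ be the indicator vector of the clocks of order $\nu$. Put $\bar\sigma:=(\iota^{\sf T}\Sigma_*^{-1}\iota)^{-1}$ and $\beta^\star:=\bar\sigma\,\Sigma_*^{-1}\iota$. These weights vanish on clocks of higher order.

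The **weight index** $r(\beta)$ is the least integer $\rho\ge0$ such that

$$\text{for every } i,\ \text{ the entries }(\Sigma_i\beta)_j\text{ agree over all } j\text{ with } n_j+\rho<2i. \tag{15}$$

We relate it to the inverse-spectrum weights $\gamma(\lambda)$, defined by

$$\Psi(\lambda):=\sum_{i=1}^n(-1)^i\lambda^{-2i}\Sigma_i,\qquad \psi:=(\mathbb 1^{\sf T}\Psi^{-1}\mathbb 1)^{-1},\qquad \gamma:=\psi\,\Psi^{-1}\mathbb 1. \tag{16}$$

Note that $\Psi\gamma=\psi\mathbb 1$, that $\mathbb 1^{\sf T}\gamma=1$, and that $\gamma$ is even.

**Lemma 1.** *Under Assumption 1, $\gamma$ is analytic at $0$ and its entries satisfy*

$$\gamma^j(\lambda)=(-\lambda)^{n_j-\nu}\big(\beta_j^\star+O(\lambda)\big). \tag{17}$$

*Moreover, an integer $\rho\ge0$ satisfies (15) if and only if*

$$\beta_j-\gamma^j(\lambda)=O(\lambda^{n_j-\rho})\qquad\text{for all } j. \tag{18}$$

*Proof.* Let $\Delta(\lambda):=\mathrm{diag}(\lambda^{n_j})$ and $M(\lambda):=\Delta(\lambda)\Psi(\lambda)\Delta(-\lambda)$. The $(j,j')$ entry of $M$ is

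$$\sum_{i\le\min(n_j,n_{j'})}(-1)^{i+n_{j'}}(\Sigma_i)_{jj'}\,\lambda^{n_j+n_{j'}-2i}.$$

Hence $M$ is a polynomial with $M(0)=\Sigma_*$, and $M^{-1}$ is analytic at $0$. We have

$$\Psi=\Delta(\lambda)^{-1}M\Delta(-\lambda)^{-1},\qquad \Psi^{-1}=\Delta(-\lambda)M^{-1}\Delta(\lambda). \tag{19}$$

Substituting $\Delta(\lambda)\mathbb 1=\lambda^\nu(\iota+O(\lambda))$ gives (17).

Suppose (18) holds. By (19), entry $j$ of $\Psi(\beta-\gamma)=\Psi\beta-\psi\mathbb 1$ is $O(\lambda^{-n_j-\rho})$. For $2i>n_j+\rho$, the number $(-1)^i(\Sigma_i\beta)_j$ is therefore the coefficient of $\lambda^{-2i}$ in $\psi$. This gives (15).

Conversely, (15) gives a scalar Laurent polynomial $\mu$ with $(\Psi\beta)_j=\mu+O(\lambda^{-n_j-\rho})$ for all $j$. Applying $\Psi^{-1}$ in the form (19) yields

$$\beta_j=(\mu/\psi)\,\gamma^j+O(\lambda^{n_j-\rho}).$$

Summing over $j$ gives $\mu/\psi=1+O(\lambda^{\nu-\rho})$. Together with (17), this proves (18). ∎

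Write $\gamma(\lambda)=\sum_{l\ge0}\gamma_l\lambda^l$. Define the $\nu\times nm$ matrix $Z$ and the scalar process $z$ by

$$(Zx)_b:=\sum_{l=0}^{n-b}\gamma_l^{\sf T}x_{b+l},\qquad z(t):=\sum_{l=0}^{n-1}\gamma_l^{\sf T}x_{l+1}(t). \tag{20}$$

For $a,b\ge1$, put $G^{ab}:=\sum_{l\ge0}S^{a,b+l}\gamma_l\in\mathbb R^m$. Let $G$ be the $nm\times\nu$ matrix with blocks $G^{ab}$, $a\le n$, $b\le\nu$.

The **initialization index** $d(P_0)\in\{0,\dots,\nu\}$ is the position of the last nonzero column of $V_{\rm o}(P_0Z^{\sf T}+G)$, or $0$ if this matrix vanishes. It does not depend on $\beta$.

**Lemma 2.** *Let Assumption 1 hold.*

*(i) There is a matrix $\tilde G$ with columns in $\mathcal X$ and $V_{\rm o}\tilde G=V_{\rm o}G$. The columns $u_1,\dots,u_\nu\in\mathcal X$ of $P_0Z^{\sf T}+\tilde G$ satisfy*

$$\mathbb E[\overline Vx_1(s)\,z(t)]=\sum_{b=1}^{\nu}\phi_b(t)\,H(A(s)\otimes I_m)u_b,\qquad 0\le s\le t. \tag{21}$$

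*(ii) For every $\bar P\ge0$ with image $\mathcal X$, there is $P_0\ge0$ with image $\mathcal X$ such that $d(P_0)=0$ and $V_{\rm o}P_0V_{\rm o}^{\sf T}=V_{\rm o}\bar PV_{\rm o}^{\sf T}$.*

*Proof.* (i) By (2), $\mathbb E[x_1(s)x_{l+1}(t)^{\sf T}]=\partial_t^l\Phi(s,t)$. Hence

$$\mathbb E[x_1(s)z(t)]=\sum_{a,b\ge1}\phi_a(s)\phi_b(t)\sum_{l\ge0}(P_0^{a,b+l}+S^{a,b+l})\gamma_l .$$

Column $j$ of $P_0^{a,b+l}$ and of $S^{a,b+l}$ vanishes if $b+l>n_j$. By (17), $\gamma_l^j=0$ if $l<n_j-\nu$. So only $b\le\nu$ contributes.

Now let $a>n_j$. Row $j$ of $\Sigma_i$ can be nonzero only for $i<a$. For such $i$, the relation $a+(b+l)=2i+1$ already implies the inequality $a>b+l$ required in (12). Therefore

$$(G^{ab})_j=(-1)^{a-1}\sum_{i,l:\ 2i-l=a+b-1}(-1)^i(\Sigma_i\gamma_l)_j .$$

The sum is the coefficient of $\lambda^{1-a-b}$ in $(\Psi\gamma)_j=\psi$. It is thus the same for all $j$ with $n_j<a$.

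Choose a clock $j_0$ of order $\nu$ and set $\tilde G^{ab}:=G^{ab}-(G^{ab})_{j_0}\mathbb 1$. Then $(\tilde G^{ab})_j=0$ for $a>n_j$, and in particular $\tilde G^{ab}=0$ for $a>n$. Since $\overline V\mathbb 1=0$, multiplying the expression for $\mathbb E[x_1(s)z(t)]$ by $\overline V$ gives (21).

(ii) Let $N:=[I_\nu\ \ 0]^{\sf T}\otimes\mathbb 1\in\mathbb R^{nm\times\nu}$. Its columns lie in $\mathcal X$, and $V_{\rm o}N=0$. Also $ZN=I_\nu$, because $\mathbb 1^{\sf T}\gamma\equiv1$. The projection $\Pi:=I-NZ$ therefore satisfies $Z\Pi=0$ and $V_{\rm o}\Pi=V_{\rm o}$, and $\mathcal X=\Pi\mathcal X\oplus\operatorname{im}N$. Set

$$P_0:=\Pi\bar P\Pi^{\sf T}-\Pi\tilde GN^{\sf T}-N\tilde G^{\sf T}\Pi^{\sf T}+pNN^{\sf T}. \tag{22}$$

In a basis adapted to this direct sum, the first diagonal block of $P_0$ is positive definite and the second is $pI_\nu$. By the Schur complement, $P_0\ge0$ with image $\mathcal X$ for large $p$. We have $P_0Z^{\sf T}=-\Pi\tilde G+pN$, so $V_{\rm o}(P_0Z^{\sf T}+G)=0$. Finally, $V_{\rm o}N=0$ and $V_{\rm o}\Pi=V_{\rm o}$ give the last identity. ∎

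Thus $d=0$ can be achieved without changing the initial covariance of the clock differences.

For $k\ge n$, let $\pi_k$ be the vector polynomial of degree less than $n$ with $\pi_k(t_q)=y[q]$ for $k-n\le q<k$. Let $L_k$ stack $\pi_k(t_k),\pi_k'(t_k),\dots,\pi_k^{(n-1)}(t_k)$. The next lemma is proved in the Appendix.

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(i) The error $\xi_{\rm o}[k]-L_k$ is a linear function of $v[q],w[q]$ for $k-n\le q<k$, and it is $O_2(1)$.*

*(ii) For each $u\in\mathcal X$, there is a linear function $\zeta$ of $v[0],w[0]$ with $\mathbb E[y[q]\zeta]=H(A(t_q)\otimes I_m)u$ for all $q$. The sequence $\mathbb E_k\zeta$ converges geometrically in mean square, and its limit is zero if and only if $V_{\rm o}u=0$.*

We can now identify the time scale that the filter generates.

**Theorem 3.** *Let the filter use the clock model, let Assumptions 1 and 2 hold, and put $d=d(P_0)$. There are centered Gaussian variables $\eta_1,\dots,\eta_d$, not depending on $\beta$, such that*

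$${\rm TA}^{\rm CKF}[k]=z(t_k)-\sum_{b=1}^{d}\eta_b\,\phi_b(t_k)+\delta_k,\qquad \delta_k=O_2(1). \tag{23}$$

*If $d\ge1$, then $\|\eta_d\|>0$. If $r(\beta)=0$, then $\|\delta_k\|\to0$.*

*Proof.* Write $\beta-\gamma(\lambda)=\sum_l e_l\lambda^l$, so that $\mathbb 1^{\sf T}e_l=0$ for every $l$. Let $\bar e$ stack the first $m-1$ entries of each of $e_0,\dots,e_{n-1}$. Then

$$\chi(t):=\beta^{\sf T}x_1(t)-z(t)=\sum_{j=1}^m\sum_{l<n_j}e_l^j\,x_{l+1}^j(t)=\bar e^{\sf T}\xi_{\rm o}(t). \tag{24}$$

By (8),

$${\rm TA}^{\rm CKF}[k]=z(t_k)-\mathbb E_kz(t_k)+\big(\chi(t_k)-\mathbb E_k\chi(t_k)\big).$$

Since $L_k$ is a function of $Y_k$, the last bracket has norm at most $\|\bar e^{\sf T}(\xi_{\rm o}[k]-L_k)\|$. This is bounded by Lemma 3(i). If $r(\beta)=0$, then $\chi\equiv0$ by (18), and the bracket vanishes.

Let $\zeta_b$ correspond to $u_b$ in Lemma 3(ii), and put $\eta_b:=\lim_k\mathbb E_k\zeta_b$. By (21), $z(t_k)$ and $\sum_b\phi_b(t_k)\zeta_b$ have the same covariance with $Y_k$. Hence

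$$\mathbb E_kz(t_k)=\sum_{b=1}^\nu\phi_b(t_k)\,\mathbb E_k\zeta_b .$$

Since $t_k\le k\tau_+$ and the convergence is geometric, replacing $\mathbb E_k\zeta_b$ by $\eta_b$ causes an error tending to zero in mean square. Finally, $\eta_b=0$ exactly when $V_{\rm o}u_b=0$. So $\eta_b=0$ for $b>d$, and $\eta_d\neq0$ if $d\ge1$. ∎

### C. Classification and Rate of Divergence

The following is our main theorem.

**Theorem 4.** *Let the filter use the clock model, let Assumption 1 hold, and put $r=r(\beta)$ and $d=d(P_0)$.*

*(i) For arbitrary sampling times, arbitrary $\hat R_k>0$, and $T\ge2n$, the algorithms are equivalent up to $T$ if and only if $r=d=0$. An initial covariance giving equivalence exists if and only if $r=0$, and it can then be chosen positive definite on $\mathcal X$.*

*(ii) Suppose also that Assumption 2 holds and $(r,d)\ne(0,0)$. Then, as $k\to\infty$,*

$$\|D[k]\|^2=\|{\rm TA}^{\rm JST}[k]\|^2-\|{\rm TA}^{\rm CKF}[k]\|^2\ \sim\ \begin{cases}\dfrac{c^{\sf T}\Sigma_*c}{(2r-1)\,((r-1)!)^2}\;t_k^{\,2r-1},& r\ge d,\\[3ex] \dfrac{\|\eta_d\|^2}{((d-1)!)^2}\;t_k^{\,2d-2},& r<d,\end{cases} \tag{25}$$

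*where $c_j:=\lim_{\lambda\to0}\lambda^{r-n_j}(\beta_j-\gamma^j(\lambda))$. In each case the constant is positive.*

*(iii) We have $r(\beta^\star)\le\nu-1$, while $r(\beta)\ge\nu$ for every $\beta\ne\beta^\star$.*

*Proof.* We start with (ii). The equality holds because $D[k]$ is the orthogonal projection of ${\rm TA}^{\rm JST}[k]$ and ${\rm TA}^{\rm CKF}[k]$ is the remainder. By (23) and (24),

$$D[k]=\chi(t_k)+\sum_{b=1}^d\eta_b\phi_b(t_k)-\delta_k. \tag{26}$$

If $r=0$, then $\chi\equiv0$ and $\|\delta_k\|\to0$, which gives the second case of (25).

Let $r\ge1$. By Lemma 1, $e_l^j=0$ for $l<n_j-r$. Also $c_j=e^j_{n_j-r}$, read as zero if $n_j<r$, and $c\ne0$ because $r$ is minimal.

Insert (2) into (24). Each nonzero term has $i\le n_j$ and $l\ge n_j-r$, so $i-l\le r$. The terms from the initial state are thus $O_2(t^{r-1})$, and so are the stochastic integrals with $i-l<r$. The remaining integrals have $i=n_j$ and $l=n_j-r$. Hence

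$$\chi(t)=\int_0^t\phi_r(t-u)\,d\tilde B(u)+O_2(t^{r-1}),\qquad \tilde B:=\sum_jc_jB^j_{n_j}.$$

Noises of different orders are independent, so $\tilde B$ has intensity $c^{\sf T}\Sigma_*c>0$. It follows that

$$\|\chi(t)\|^2\sim\frac{c^{\sf T}\Sigma_*c}{(2r-1)((r-1)!)^2}\,t^{2r-1}.$$

The term $\chi$ dominates (26) if $r\ge d$, and the term $\eta_d\phi_d$ dominates if $r<d$. This proves (ii).

For (i), let $r=d=0$. Then $\beta^{\sf T}x_1=z$ by (18), and the right side of (21) vanishes. Hence $D\equiv0$. Conversely, by Theorem 2, equivalence up to $T$ is a property of $\beta$, $P_0$, and the $\Sigma_i$ alone. It therefore also holds for all $k$ when $t_k=k$ and $\hat R_k=I$. Part (ii) applies to that choice and forces $r=d=0$. The existence claim follows from Lemma 2(ii).

For (iii), (17) gives $\beta^\star_j-\gamma^j=O(\lambda^{n_j-\nu+1})$ for all $j$, so $r(\beta^\star)\le\nu-1$. If $\beta\neq\beta^\star=\gamma(0)$, some $\beta_j-\gamma^j$ has a nonzero constant term. Then (18) requires $r\ge n_j\ge\nu$. ∎

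*Remark 3.* For a common order $n$, the condition $r=0$ reads $\overline V\Sigma_i\beta=0$ for all $i>n/2$. Equivalently, $\beta$ minimizes $\beta^{\sf T}\Sigma_i\beta$ subject to $\mathbb 1^{\sf T}\beta=1$ for each such $i$.

*Remark 4.* Under Assumptions 1 and 2, $D[k]$ cannot tend to zero in mean square unless it vanishes identically. The first constant in (25) does not depend on $P_0$, $\hat R_k$, or the sampling times.

The exponents also survive misspecification. Suppose that the actual initial error and noises are independent and centered, with covariances between $a_1>0$ and $a_2$ times the guesses. Since $D[k]$ is a fixed linear function of them, its mean square changes by a factor in $[a_1,a_2]$.

**Corollary 2.** *Consider independent clocks satisfying Assumption 1, and let $\mathcal J$ be the set of clocks of order $\nu$. With the clock model and $T\ge 2n$, some choice of $\beta$ and $P_0$ gives equivalence if and only if both of the following hold:*

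1. *Every clock outside $\mathcal J$ has order at least $2\nu$.*
2. *For each $i$ with $\nu/2<i<\nu$, the ratio $\sigma_i^j/\sigma_\nu^j$ is the same for all $j\in\mathcal J$.*

*The weights must then be $\beta^\star$.*

*Proof.* By Theorem 4, the question is whether $r(\beta^\star)=0$. The entry $(\Sigma_i\beta^\star)_j$ equals $\bar\sigma\sigma_i^j/\sigma_\nu^j$ on $\mathcal J$ and zero elsewhere. With $\rho=0$, condition (15) is trivial for $i\le\nu/2$ and for $i>\nu$. For $i=\nu$, it is condition 1. Given condition 1, the remaining values of $i$ give condition 2. ∎

When no weights give equivalence, Theorem 3 identifies the term that JST-algo lacks. For $k\ge n$, add $\bar e^{\sf T}L_k$ to each time deviation output by (5), without feeding it back. The resulting averaged atomic time is

$${\rm TA}^{\rm cor}[k]:={\rm TA}^{\rm JST}[k]-\bar e^{\sf T}L_k .$$

**Corollary 3.** *Under the hypotheses of Theorem 3, let $d(P_0)\le1$, as holds for (22). Then, for every $\beta$,*

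$$\|{\rm TA}^{\rm cor}[k]\|^2-\|{\rm TA}^{\rm CKF}[k]\|^2=\|{\rm TA}^{\rm cor}[k]-{\rm TA}^{\rm CKF}[k]\|^2=O(1).$$

*Proof.* The difference of the two scales is a function of $Y_k$, so it is orthogonal to ${\rm TA}^{\rm CKF}[k]$. This gives the equality. By (24) and Lemma 3(i), ${\rm TA}^{\rm cor}[k]=z(t_k)+O_2(1)$. By (23), the same holds for ${\rm TA}^{\rm CKF}[k]$ when $d\le1$. ∎

The corrected algorithm is thus mean-square optimal, up to an additive constant, among all predictors based on $Y_k$. With constant sampling, the correction costs $n(m-1)$ multiplications per step. The additive constant can be large, because finite differences amplify observation noise.

### D. Relation in Clock Residuals

The residuals $\epsilon_1:=x_1-\hat x_1$ are compared in [5, Theorem 4] for identical clocks as $k\to\infty$. The comparison extends to heterogeneous ensembles and to finite times.

**Corollary 4.** *If the filter uses the clock model and (13) holds, then for every $k\ge1$,*

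$$\mathbb C[\epsilon_1^{\rm JST}[k]]-\mathbb C[\epsilon_1^{\rm CKF}[k]]=V^\ddagger(\hat R_k-HP_kH^{\sf T})V^{\ddagger\sf T}.$$

*Proof.* Both algorithms have ${\rm TA}[k]=\beta^{\sf T}x_1[k]$. From (5) and $I_m=\mathbb 1\beta^{\sf T}+V^\ddagger\overline V$,

$$\epsilon_1^{\rm JST}[k]=\mathbb 1\,{\rm TA}[k]-V^\ddagger w[k],\qquad \epsilon_1^{\rm CKF}[k]=\mathbb 1\,{\rm TA}[k]+V^\ddagger H(x[k]-\mathbb E_kx[k]).$$

Since $\overline V\Phi\beta\equiv0$, the variable ${\rm TA}[k]$ is uncorrelated with $Hx[k]$ and $Y_k$. It is also uncorrelated with $w[k]$. Taking covariances proves the claim. ∎

## IV. Examples

The examples are computed in closed form, with the clock model and Assumptions 1 and 2.

### A. Example 1: Second-Order Clocks

Let all clocks have order two, with arbitrary $\Sigma_1\ge0$ and $\Sigma_2>0$. Then $\beta^\star=\bar\sigma\Sigma_2^{-1}\mathbb 1$ and $r(\beta^\star)=0$. The matrix

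$$P_0=\begin{bmatrix}p\Sigma_2&-\mathbb 1\beta^{\star\sf T}\Sigma_1\\-\Sigma_1\beta^\star\mathbb 1^{\sf T}&p\Sigma_2\end{bmatrix}$$

satisfies (13) with $\beta=\beta^\star$ and is positive definite for large $p$. The role of $\beta^\star$ for the stationary filter is due to [7]. With this $P_0$, the time-varying filter agrees with JST-algo from the first step, on every sampling grid.

In contrast, if $P_0=pI$ and $\beta^\star\neq\mathbb 1/m$, then $d=2$. The mean-square difference then grows like $t^2$ for $\beta=\beta^\star$ and like $t^3$ for all other weights.

### B. Example 2: Third-Order Clocks

Consider independent clocks of order three. Put $\theta_j:=\sigma_2^j/\sigma_3^j$ and $\bar\theta:=\sum_j\beta^\star_j\theta_j$, where $\beta_j^\star=\bar\sigma/\sigma_3^j$. From (16), $\gamma^j=\beta^\star_j\big(1+(\theta_j-\bar\theta)\lambda^2\big)+O(\lambda^4)$. Hence

$$z=\sum_j\beta_j^\star\big(x_1^j+(\theta_j-\bar\theta)\,x_3^j\big).$$

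The Kalman time scale thus weights the frequency drifts as well as the phases. Unless all $\theta_j$ are equal, $r(\beta^\star)=1$ and equivalence is impossible. The slowest possible divergence occurs for $\beta=\beta^\star$ and $d\le1$, and it is

$$\|D[k]\|^2\sim\bar\sigma\sum_j\beta_j^\star(\theta_j-\bar\theta)^2\;t_k .$$

### C. Example 3: Cesium Clocks and Hydrogen Masers

Consider independent clocks forming a nonempty set $\mathcal J$ of order two and a nonempty set $\mathcal M$ of order three, as in [8]. Then $\gamma^j=\bar\sigma/\sigma_2^j+O(\lambda^2)$ on $\mathcal J$ and $\gamma^j=-\bar\sigma\lambda^2/\sigma_3^j+O(\lambda^4)$ on $\mathcal M$. Hence

$$z=\sum_{j\in\mathcal J}\frac{\bar\sigma}{\sigma_2^j}\,x_1^j-\sum_{j\in\mathcal M}\frac{\bar\sigma}{\sigma_3^j}\,x_3^j .$$

The masers enter $z$ only through their drifts. Since $r(\beta^\star)=1$, no such ensemble admits equivalence. For all $\beta$ and $P_0$,

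$$\liminf_{k\to\infty}\frac{\|D[k]\|^2}{t_k}\ \ge\ \Big(\sum_{j\in\mathcal J}\frac1{\sigma_2^j}\Big)^{-2}\sum_{j\in\mathcal M}\frac1{\sigma_3^j},$$

with equality exactly when $\beta=\beta^\star$ and $d\le1$.

## V. Conclusion

We characterized the equivalence of JST-algo and CKF-algo without assuming identical clocks, a common order, or a scalar initial covariance. For the clock model under Assumptions 1 and 2, two integers determine whether the algorithms coincide and, if they do not, the exact power law of their separation. With a suitable initialization, a finite-difference correction keeps that separation bounded in mean square.

The rate results do not cover clocks whose highest state is an unknown constant, although Theorems 1 and 2 still decide equivalence for them. Flicker noise lies outside the model.

## References

[1] C. Zucca and P. Tavella, "The clock model and its relationship with the Allan and related variances," *IEEE Trans. Ultrason. Ferroelectr. Freq. Control*, vol. 52, no. 2, pp. 289–296, 2005.

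[2] Y. Hanado et al., "The new generation system of Japan Standard Time at NICT," *Int. J. Navigation and Observation*, 2008.

[3] K. R. Brown, "The theory of the GPS composite clock," in *Proc. ION GPS*, 1991.

[4] C. A. Greenhall, "Kalman plus weights: A time scale algorithm," in *Proc. 33rd PTTI Meeting*, 2001.

[5] Y. Yan, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki, "Relations between generalized JST algorithm and Kalman filtering algorithm for time scale generation," arXiv:2308.12548, 2023.

[6] Y. Yan, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki, "Structured Kalman filter for time scale generation in atomic clock ensembles," arXiv:2305.05894, 2023.

[7] T. Ishizaki, T. Kawaguchi, Y. Yano, and Y. Hanado, "Explicit ensemble mean clock synchronization for optimal atomic time scale generation," arXiv:2504.15540, 2025.

[8] P. Dey, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki, "Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles," arXiv:2605.24419, 2026.

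[9] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[10] G. Wahba, *Spline Models for Observational Data*. SIAM, 1990.

[11] M. Peca, V. Michálek, and M. Vacek, "Clock composition by Wiener filtering illustrated on two atomic clocks," in *Proc. European Frequency and Time Forum*, 2013.

## Appendix: Proof of Lemma 3

**Part (i).** Suppose that $v[q]$ and $w[q]$ vanish for $k-n\le q<k$. Then the measurements in this window lie on the polynomial $s\mapsto H(A(s-t_{k-n})\otimes I_m)x[k-n]$. Its degree is less than $n$, and its derivatives at $t_k$ form $\xi_{\rm o}[k]$. So $L_k=\xi_{\rm o}[k]$ in this case.

By linearity, the error in general depends only on the noises in the window. Its coefficients are continuous in $(\tau_{k-n},\dots,\tau_{k-1})\in[\tau_-,\tau_+]^n$, and the noise covariances are bounded. This proves (i).

**Part (ii).** We first show that $W(\tau)$ has image $\mathcal X$ for $\tau>0$. By (4), its image is contained in $\mathcal X$. Let $f\in\mathcal X$ satisfy $f^{\sf T}W(\tau)f=0$. Then $\Sigma_i\sum_{b\le i}\phi_{i-b+1}(s)f_b=0$ on $[0,\tau]$ for every $i$, so $\Sigma_if_b=0$ whenever $b\le i$.

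Suppose $f_b\ne0$, and let $i\ge b$ be the largest order of a clock in its support. Consider the rows of $\Sigma_if_b=0$ that belong to clocks of order $i$. They say that a diagonal block of $\Sigma_*$ annihilates a nonzero vector, contrary to Assumption 1. Hence $f=0$, and the image is $\mathcal X$. By compactness, $W(\tau)^\dagger$ is bounded on $[\tau_-,\tau_+]$.

Now define

$$\zeta:=(F[0]u)^{\sf T}W(\tau_0)^\dagger v[0]+(Hu)^{\sf T}\hat R_0^{-1}w[0].$$

Then $\mathbb E[w[0]\zeta]=Hu$ and $\mathbb E[v[0]\zeta]=F[0]u$, which gives the required covariances.

Let $\mathbb E_\infty$ be conditional expectation given all measurements. The projections $\mathbb E_k\zeta$ converge in mean square to $\eta:=\mathbb E_\infty\zeta$. This limit vanishes exactly when $\zeta$ is uncorrelated with every $y[q]$. That happens exactly when the polynomial $\sum_a\phi_a(s)\overline Vu_a$ vanishes at every $t_q$, where $u_a$ here denotes block $a$ of $u$. This is the condition $V_{\rm o}u=0$.

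It remains to prove the geometric rate. For $k\ge1$, put

$$\tilde\zeta_k:=\zeta-\mathbb E_k\zeta,\qquad g_k:=\mathbb E[\xi_{\rm o}[k]\tilde\zeta_k]\in V_{\rm o}\mathcal X,\qquad \varepsilon_k:=\|\eta-\mathbb E_k\zeta\|^2 .$$

Below, $a_1,a_2,a_3$ are constants independent of $k$.

The variable $\tilde\zeta_k$ is orthogonal to $Y_k$ and independent of $v[q],w[q]$ for $q\ge k$. Its covariance with $y[q]$ is therefore zero for $q<k$ and equals $(CA(t_q-t_k)\otimes I_{m-1})g_k$ for $q\ge k$. Choose $f\in\mathcal X$ with $V_{\rm o}f=g_k$ and $|f|\le a_1|g_k|$. The variable $\zeta':=f^{\sf T}W(\tau_{k-1})^\dagger v[k-1]$ has the same covariance with every $y[q]$ as $\tilde\zeta_k$. Hence

$$\varepsilon_k=\|\mathbb E_\infty\tilde\zeta_k\|^2=\|\mathbb E_\infty\zeta'\|^2\le\|\zeta'\|^2\le a_2|g_k|^2 .$$

Let $k\ge n+1$. The vector $L_k$ is orthogonal to $\tilde\zeta_k$, and by part (i) the error $\xi_{\rm o}[k]-L_k$ is independent of $\tilde\zeta_{k-n}$. Thus

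$$g_k=\mathbb E\big[(\xi_{\rm o}[k]-L_k)(\tilde\zeta_k-\tilde\zeta_{k-n})\big].$$

The Cauchy–Schwarz inequality and part (i) give

$$|g_k|^2\le a_3\|\mathbb E_k\zeta-\mathbb E_{k-n}\zeta\|^2=a_3(\varepsilon_{k-n}-\varepsilon_k).$$

Combining the two bounds yields $\varepsilon_k\le\dfrac{a_2a_3}{1+a_2a_3}\,\varepsilon_{k-n}$, so $\varepsilon_k$ decays geometrically. ∎
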